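# Thompson Sampling with Frozen Scales on Symmetric $\alpha$-Stable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-TS algorithm of Dubey and Pentland treats each symmetric $\alpha$-stable reward as a Gaussian with a latent variance. To keep updates cheap, it samples this variance when the reward arrives and never revisits it. We determine what the shortcut costs. For $\alpha\in(1,2)$, any number $Q\ge2$ of inner iterations, and every instance with a unique best arm, the expected regret is
$$T\exp\Big(-(1+o(1))\,\alpha\sqrt{2\log T}\,\big(\tfrac14\log\log T\big)^{1-1/\alpha}\Big).$$
This is $T^{1-o(1)}$ although the model is correctly specified, so the polynomial Bayesian regret bound stated for the algorithm cannot hold. Yet the regret is almost surely logarithmic, with a constant strictly below that of Lai and Robbins. No constant inflation of the sampling variance repairs the expected regret, while a Laplace draw in place of the Gaussian one reduces it to $O(\log^2T)$.

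## 1 Introduction

In the multi-armed bandit problem, an agent must learn which of several actions is best while paying for each wrong choice. Thompson Sampling (TS) [Tho33] does this by acting on a draw from the posterior. Its standard guarantees [AG13, RV14] concern models in which that draw can be made exactly.

Heavy-tailed rewards rarely permit this. For symmetric $\alpha$-stable rewards, Dubey and Pentland [DP19] restore conjugacy by attaching an auxiliary scale to each reward. A full Gibbs sweep would resample every scale in the history. Their algorithm, $\alpha$-TS, samples only the newest one and then freezes it, so it stores just two numbers per arm. They describe this as an acceleration that slows the convergence of the posterior, and report strong results in simulation. Their regret analysis, however, treats the draws as exact.

In this paper we ask what freezing the scales does to the regret. Our contributions are the following:

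1. We prove that $\alpha$-TS has expected regret $T^{1-o(1)}$ on every instance with a unique best arm. We identify the $o(1)$ term, including its leading constant, through matching upper and lower bounds.
2. We deduce that its Bayesian regret is at least $T^{1-o(1)}$, even under its own prior.
3. We prove a strong law for its regret, which shows that a typical run gives no sign of the failure.
4. We find a sharp threshold on the tail of the sampling distribution. The expected regret is nearly linear on one side and polylogarithmic on the other.

We first review the setting. We then describe the algorithm and state our results with proof sketches, and close with related work. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The Bandit Problem

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. In round $t$ the agent pulls an arm $a_t$ and receives an independent reward from it. We assume that arm 1 is the unique best arm, and write $\Delta_k=\mu_1-\mu_k$. If $n_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds, the regret is
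$$R(T)=\sum_k\Delta_k\,n_k(T).$$
The expectation $\mathbb E[R(T)]$ refers to a fixed instance. Its average under a prior on the means is $\mathrm{BayesRegret}(T)$.

### 2.2 $\alpha$-Stable Distributions

Fix known parameters $\alpha\in(1,2)$ and $\sigma>0$. A reward of arm $k$ is distributed as $\mu_k+\sigma\xi$, where $\xi$ has characteristic function $e^{-|t|^\alpha}$ and density $f$.

Let $\lambda>0$ be the stable variable with $\mathbb Ee^{-s\lambda}=e^{-(2s)^{\alpha/2}}$. Then $\xi$ is distributed as $\sqrt\lambda Z$, with $Z$ an independent standard Gaussian. Scale conventions for $\lambda$ differ in the literature, and we use the one that makes this identity exact. Let $G$ be the law of the *weight* $1/\lambda$, and write $\langle v\rangle=1+|v|$.

**Fact 1** ([Zol86, Chapter 2]). *There are constants $c,C>0$ such that*
$$c\langle v\rangle^{-1-\alpha}\le f(v)\le C\langle v\rangle^{-1-\alpha}.$$
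*The law $G$ has a continuous positive density on $(0,\infty)$, and as $w\to\infty$,*
$$-\log G([w,\infty))\sim\Big(1-\frac\alpha2\Big)(\alpha w)^p,\qquad p=\frac{\alpha}{2-\alpha}>1.$$

Given a standardized residual $v$, the conditional law of the weight is
$$\pi_v(dw)=\frac1{f(v)}\sqrt{\frac w{2\pi}}\,e^{-wv^2/2}\,G(dw).$$
It can be sampled exactly by rejection [GK99, DP19].

## 3 $\alpha$-Thompson Sampling with Frozen Scales

### 3.1 The Algorithm

The following is Algorithm 2 of [DP19], written in terms of weights.

> **Algorithm 1 ($\alpha$-TS).** Each arm starts in the state $(m_k,D_k)=(\mu_k^0,1)$, where $\mu_k^0$ is its prior mean. In each round:
>
> 1. For each arm, draw $\theta_k=m_k+\sigma\zeta_k/\sqrt{D_k}$ with independent $\zeta_k\sim\mathcal N(0,1)$.
> 2. Pull the arm with the largest draw and observe $r$. Call its state $(m,D)$ and its draw $\theta^{(0)}$.
> 3. For $q=1,\dots,Q$, draw
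> $$w^{(q)}\sim\pi_{(\theta^{(q-1)}-r)/\sigma},\qquad \theta^{(q)}\sim\mathcal N\Big(\frac{Dm+w^{(q)}r}{D+w^{(q)}},\frac{\sigma^2}{D+w^{(q)}}\Big).$$
> 4. With $w=w^{(Q)}$, replace $(m,D)$ by $\big(\frac{Dm+wr}{D+w},\,D+w\big)$.

We assume $Q\ge2$ throughout. The experiments of [DP19] use $Q=50$.

### 3.2 Regret Analysis

For $z>1$, define
$$\Psi(z)=\alpha z\big(\tfrac12\log z\big)^{1-1/\alpha},\qquad s(z)=\frac{\alpha^2}2\big(\tfrac12\log z\big)^{2-2/\alpha}.$$
These satisfy
$$\Psi(z)=\min_{a>0}\Big\{\frac{a^2}2+\frac{s(z)z^2}{a^2}\Big\},\tag{1}$$
and the minimum is attained at $a^2=\Psi(z)$.

**Theorem 1 (Expected Regret).** *For all $\alpha\in(1,2)$, $\sigma>0$, $K\ge2$, $Q\ge2$, all prior means, and every instance with a unique best arm, $\alpha$-TS satisfies*
$$\log\frac{T}{\mathbb E[R(T)]}\ \sim\ \Psi\big(\sqrt{2\log T}\big)\ \sim\ \alpha\sqrt{2\log T}\,\big(\tfrac14\log\log T\big)^{1-1/\alpha}.$$

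*Proof-sketch.* Take $\sigma=1$ and $z=\sqrt{2\log T}$. The best arm is effectively abandoned once $(\mu_1-m_1)\sqrt{D_1}$ exceeds $z$. The likeliest route to this has two stages.

First, a few early rewards push $m_1$ a distance $a$ below $\mu_1$. This has probability about $e^{-a^2/2}$. Ordinary rewards now look like outliers and receive weights of order $a^{-2}$, so almost $a^2$ of them can arrive with little effect.

Second, within such a stretch, a true outlier lands near $m_1$ with probability about $a^{1-\alpha}$ and receives a substantial weight. Optimizing that weight gives a cost of $s(z)$ in log-probability per unit of $D_1$. Since $z^2/a^2$ units are needed, the total cost is (1). Two exponential supermartingale estimates, one for each term of (1), show that no other route is cheaper. $\square$

The rate does not involve the gaps, the scale, the prior means, $K$ or $Q$. These affect only lower-order terms, which can be large at practical horizons. In particular, raising $Q$ leaves the rate unchanged.

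**Corollary 1 (Bayesian Regret).** *Under any prior for which the best arm is unique with positive probability,*
$$\mathrm{BayesRegret}(T)\ge T\exp\big(-(1+o(1))\Psi(\sqrt{2\log T})\big)=T^{1-o(1)}.$$

*Proof.* Fix $\varepsilon>0$. By Theorem 1, $T^{-1}e^{(1+\varepsilon)\Psi(\sqrt{2\log T})}\,\mathbb E[R(T)]\to\infty$ on a set of instances of positive probability. Apply Fatou's lemma. $\square$

The corollary covers the algorithm's own Gaussian prior, as well as priors supported on $[-M,M]^K$. Hence the bound $O(K^{1/(1+\epsilon)}T^{(1+\epsilon)/(1+2\epsilon)})$ of [DP19, Theorem 1] does not hold for Algorithm 1. The argument given there uses an identity from [RV14] that requires exact posterior samples.

A typical run behaves very differently.

**Theorem 2 (Almost Sure Regret).** *In the setting of Theorem 1, for every $k\ne1$,*
$$\frac{n_k(T)}{\log T}\longrightarrow\frac{4\sigma^2}{\Gamma(1+2/\alpha)\,\Delta_k^2}\qquad\text{almost surely.}$$

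*Proof-sketch.* Each $m_k$ converges to $\mu_k$, and $D_k$ grows by $\bar w=\mathbb E[1/\lambda]=\frac12\Gamma(1+2/\alpha)$ per pull. The algorithm therefore eventually behaves like Gaussian TS with variance $\sigma^2/\bar w$. $\square$

The limit is the reciprocal of $\bar w\Delta_k^2/(2\sigma^2)$. This quantity is the Kullback–Leibler divergence between arms $k$ and 1 for an observer who sees $\lambda$ along with each reward. Hiding $\lambda$ strictly decreases the divergence, so the limit is strictly below the Lai–Robbins constant [LR85]. Thus $\alpha$-TS explores as little as if its imputed scales had been observed. This is consistent with the good simulations in [DP19], since the price is paid on rare runs.

### 3.3 Perturbed $\alpha$-Thompson Sampling

We now keep the frozen update and change the exploration. In *perturbed $\alpha$-TS*, the variables $\zeta_k$ of Step 1 follow a symmetric continuous law whose tail $\bar F(z)=\mathbb P(\zeta>z)$ satisfies
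$$-\log\bar F(z)\sim(z/\nu)^\beta\qquad\text{for some }\nu,\beta>0.$$
The inner loop starts from a fresh draw $\theta^{(0)}\sim\mathcal N(m,\sigma^2/D)$. Put $z_T=\nu(\log T)^{1/\beta}$.

**Theorem 3 (Threshold).** *In the setting of Theorem 1, perturbed $\alpha$-TS satisfies*
$$\mathbb E[R(T)]=\begin{cases}T\,e^{-(1+o(1))\Psi(z_T)}=T^{1-o(1)}&\text{if }\beta>1,\\[2pt] O\big((\log T)^{2/\beta}\big)&\text{if }\beta\le1.\end{cases}$$

*Proof-sketch.* The largest standardized underestimate of an arm has tail $e^{-(1+o(1))\Psi(z)}$, which is only slightly lighter than exponential. The algorithm recovers quickly when the perturbation has a heavier tail than this. $\square$

Inflating the Gaussian variance by a constant changes $\nu$ but leaves $\beta=2$, so the regret stays nearly linear. A Laplace draw has $\beta=1$ and gives $O(\log^2T)$, still with two numbers per arm and with no knowledge of the horizon or of a bound on the means.

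## 4 Related Work

The algorithm is due to [DP19], who build on the scale-mixture sampler of [GK99]. Their approach was extended to skewed rewards in [SKW22]. Logarithmic regret under heavy tails is attainable by other methods [BCL13], so the failure in Theorem 1 belongs to the algorithm.

Approximate inference is known to be able to harm TS. The lower bounds in [PAD19, MPM+20, HLMZ23] use approximations constructed for that purpose. We analyze a published approximation on every instance with a unique best arm, and obtain matching bounds. Its update resembles sequential imputation with one particle [KLW94] and online EM [CM09].

The closest work is that of Fan and Glynn. In [FG21] they show that early underestimation of the best arm governs the tail of the regret, and that misspecification can make expected regret polynomial. In [FG22] they prove strong laws for Gaussian TS, of which Theorem 2 is an analogue. Given Theorem 2, their change-of-measure method already suggests regret $T^{1-o(1)}$, because the divergence between stable laws grows only logarithmically in the shift. Their tail exponents, however, leave factors of $T^{o(1)}$ undetermined. Theorem 1 determines this factor on the logarithmic scale, for an estimator whose weights depend on its own past and on the arm selection.

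Non-Gaussian perturbations were studied in [KT19] for sub-Gaussian rewards and in [LYLO20] for heavy tails. The idea of changing the perturbation comes from that line of work, while the threshold in Theorem 3 is specific to frozen scales. Our proofs also use a comparison inequality from [AG13], drift arguments in the style of [Haj82], and the splitting construction of [Num78].

## 5 Conclusion

Freezing the auxiliary scales preserves consistency and gives excellent typical behavior, but makes the expected regret nearly linear. We found the exact rate and showed that an exponential perturbation tail is the threshold for repairing it. We have not treated $Q=1$, resampling over a window of recent rewards, or the truncated Robust $\alpha$-TS of [DP19]. It would be interesting to know how fast a resampling window must grow to give logarithmic expected regret.

## Appendix

By rescaling, let $\sigma=1$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$, the instance, the prior means, the perturbation law and fixed parameters such as $\delta,\varepsilon,\rho,j$. They never depend on the current state or on $n,z,T$. We treat both algorithms together. For $\alpha$-TS itself, $\beta=2$ and $z_T=\sqrt{2\log T}$.

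### A Single Update

**Definition 1.** A *track* with mean $\mu$ is a sequence of states $(m_n,D_n)$, adapted to a filtration $(\mathcal F_n)$, with $m_0$ fixed and $D_0=1$. Given $\mathcal F_n$, the next state is produced by Steps 3–4 from a fresh reward of mean $\mu$ and an independent $\theta^{(0)}$. The law of $\theta^{(0)}$ is $\mathcal N(m_n,1/D_n)$, conditioned to exceed some $\mathcal F_n$-measurable threshold in $[-\infty,\infty)$.

Each arm of $\alpha$-TS, indexed by its own pulls, is a track. To see this, let $\mathcal F_n$ record the history before the round of its $(n+1)$-st pull, the other arms' draws in that round, and the fact that it won. The threshold is the largest competing draw. In perturbed $\alpha$-TS the threshold is $-\infty$. If an arm is pulled only finitely often, we continue its track with fictitious updates and threshold $-\infty$.

For one update from $(m,D)$ with reward $r$ and final weight $w$, write
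$$x=\mu-m,\qquad \xi=\mu-r,\qquad y=m-r=\xi-x,\qquad u=\frac{Dw}{D+w}.$$
Here $\xi$ has density $f$. With primes denoting updated values,
$$x'=x+\frac{wy}{D+w}=x+\frac{uy}D,\qquad \frac1D-\frac1{D'}=\frac u{D^2}.\tag{2}$$
Expectations for a single update are conditional on $\mathcal F_n$. We write $\mathbb E_y$, $\mathbb P_y$ and $\|\cdot\|_{j,y}$ for expectation, probability and $L^j$ norm when $y$ is also given.

**Lemma 1.** *The law $\pi_v$ is stochastically decreasing in $|v|$. For every $j\ge1$,*
$$\int w^j\,d\pi_v\le C\langle v\rangle^{-2j},\qquad \pi_v\big(w\ge c\langle v\rangle^{-2}\big)\ge\tfrac12.$$
*The law $\pi_0$ has all exponential moments. For each $\rho\in(0,1)$ there is $c>0$ such that, for large $z$,*
$$\int e^{\rho s(z)w}\,d\pi_0\le z^{(\alpha-1)/2-c}.\tag{3}$$

*Proof.* The family has a monotone likelihood ratio in $|v|$, which gives the ordering. By Fact 1, $\pi_0$ has all exponential moments, and
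$$\int e^{wv^2/4}d\pi_v=\frac{f(v/\sqrt2)}{f(v)}\le C.$$
Together these give the moment bound.

If $b$ is a large constant multiple of $\langle v\rangle$, then $\int e^{-wb^2/2}d\pi_v=f(\sqrt{v^2+b^2})/f(v)\le1/4$. Hence $\pi_v(w\le b^{-2})\le\sqrt e/4<1/2$.

Finally, $\exp\big((1-\varepsilon)(1-\frac\alpha2)(\alpha w)^p\big)$ is $\pi_0$-integrable for every $\varepsilon>0$. Therefore, as $s\to\infty$,
$$\log\int e^{sw}d\pi_0\le(1+o(1))\sup_{w>0}\Big\{sw-\Big(1-\frac\alpha2\Big)(\alpha w)^p\Big\}=(1+o(1))(\alpha-1)\Big(\frac{2s}{\alpha^2}\Big)^{\frac\alpha{2\alpha-2}}.$$
Substituting $s=\rho s(z)$ gives (3). $\square$

Let $\omega(v)$ be the mean of $\pi_v$. It is even, positive, continuous and at most $C\langle v\rangle^{-2}$.

**Lemma 2.** *The following hold uniformly over the state and the value of $\theta^{(0)}$.*

- *(a) Given $y$, the weight $w$ is stochastically dominated by $\pi_0$, and $\mathbb E_yw^j\le C\langle y\rangle^{-2j}$.*
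- *(b) $\mathbb P_y(w\ge c\langle y\rangle^{-2})\ge1/4$.*
- *(c) $\mathbb P_y(w\in A)\ge c\int_A\sqrt w\,e^{-w\langle y\rangle^2/2}G(dw)$ for every Borel set $A$.*
- *(d) $\mathbb E_yw\to\omega(y)$ as $D\to\infty$, locally uniformly in $y$.*

*Moreover, along a track,*

- *(e) $\mathbb E_y\,e^{\rho uy^2/2}\le C$ for each $\rho\in(0,1)$ and all $y\ge0$.*

*Proof.* Put $v_q=\theta^{(q)}-r$. For $q\ge1$,
$$v_q=\frac{Dy}{D+w^{(q)}}+\frac{Z_q}{\sqrt{D+w^{(q)}}},\tag{4}$$
where $Z_q$ is a fresh standard Gaussian. Since $Q\ge2$, this applies to $v=v_{Q-1}$, and $w\sim\pi_v$. Writing $\tilde w=w^{(Q-1)}$ and $Z=Z_{Q-1}$, we get
$$|v|\le|y|+|Z|,\qquad\langle y\rangle\le(1+\tilde w)\langle Z\rangle\langle v\rangle,\qquad|v-y|\le\frac{|y|\tilde w}D+\frac{|Z|}{\sqrt D}.$$
Both $w$ and $\tilde w$ are dominated by $\pi_0$. Lemma 1 and the second inequality give (a). The first inequality on the event $|Z|\le1$ gives (b), and also (c) because $f(v)\le f(0)$. The third gives (d).

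For (e), the case $y\le1$ follows from (a), since $u\le w$. Let $y>1$ and define
$$H(|v_0|)=\mathbb E_y\big[e^{\rho uy^2/2}\mid v_0\big].$$
By (4),
$$|v_q|=(D+w^{(q)})^{-1/2}\,\big|Z_q+Dy(D+w^{(q)})^{-1/2}\big|,$$
which is stochastically decreasing in $w^{(q)}$. Also $w^{(q)}$ is stochastically decreasing in $|v_{q-1}|$, and $u$ increases with $w$. Hence $H$ is nonincreasing.

Let $V\sim\mathcal N(y,1/D)$ and $f_D(y)=\mathbb Ef(V)$. We have $\langle y\rangle/\langle Z\rangle\le\langle y+Z/\sqrt D\rangle\le\langle y\rangle\langle Z\rangle$. Thus $f_D(y)$ is within constant factors of $\langle y\rangle^{-1-\alpha}$, uniformly in $D\ge1$.

Step 3 is a two-block Gibbs sampler. Under its stationary law, $v$ has the law of $V$ tilted by $f(V)$, and $w$ has law $\sqrt{u/2\pi}\,e^{-uy^2/2}G(dw)/f_D(y)$. Both $H$ and $f$ decrease in $|V|$, so Chebyshev's association inequality and stationarity give
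$$\mathbb EH(|V|)\le\frac{\mathbb E[H(|V|)f(V)]}{\mathbb Ef(V)}=\frac{f_D(\sqrt{1-\rho}\,y)}{f_D(y)}\le C.$$

It remains to handle the threshold. If it is at most $m$, then $v_0$ is $V$ conditioned on an event of probability at least $1/2$, which costs a factor of 2. Otherwise $v_0>y$, and
$$H(|v_0|)\le H(y)\le\frac{\mathbb EH(|V|)}{\mathbb P(|V|\le y)}\le3\,\mathbb EH(|V|).\qquad\square$$

We will average over $y$ using two estimates. For fixed $\delta>0$, all $x\ge\delta$ and integers $j\ge1$,
$$\mathbb E\langle y\rangle^{-j}\le Cx^{-\min(j,1+\alpha)},\qquad\mathbb E\big[|\xi|\langle y\rangle^{-2}\big]\le Cx^{-\alpha}.\tag{5}$$
To see these, split at $|y|=x/2$. Outside this range, $\langle y\rangle\ge x/2$ and $\mathbb E|\xi|<\infty$. Inside it, $x/2<\xi<3x/2$ and $f(\xi)\le Cx^{-1-\alpha}$. In particular,
$$\mathbb E\big(1+x^2\langle y\rangle^{-2}\big)^j\le Cx^{2j-1-\alpha}\qquad(j\ge2).\tag{6}$$

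### A Potential Function

We next build a potential $U=D\varphi(x)$ that dominates the squared standardized underestimate $D(x-\delta)_+^2$ and has negative drift. For any $\varphi$ with Lipschitz derivative, (2) and Taylor's formula give
$$U'-U=w\varphi(x)+w\varphi'(x)y+O\Big(\frac{w^2y^2}{D+w}\Big).\tag{7}$$

**Lemma 3.** *Fix $\delta\in(0,1]$. There is a nondecreasing $\varphi$ with Lipschitz derivative such that $\varphi=0$ on $(-\infty,\delta]$, $\varphi(x)\ge(x-\delta)_+^2$, and $\varphi(x)\sim x^2$ as $x\to\infty$, with the following property. There is $U_*\ge1$ such that whenever $U\ge U_*$,*
$$\mathbb E[U'-U]\le-c\gamma,\qquad\|U'-U\|_{j,y}\le C\gamma\big(1+x^2\langle y\rangle^{-2}\big)\quad(j\ge1),$$
*where $\gamma=\varphi'(x)/x\in(0,C]$.*

*Proof.* For $x\ge1$, Lemma 2(b) on the event $|\xi|\le1$ gives $\mathbb Ew\ge cx^{-2}$. Lemma 2(a) and (5) give $\mathbb E[w|\xi|]\le Cx^{-\alpha}$. Since $\alpha>1$, there is $R_0>1$ such that
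$$\mathbb E\big[w(\tfrac23x+y)\big]=\mathbb E[w\xi]-\tfrac x3\,\mathbb Ew\le-c/x\qquad(x\ge R_0).\tag{8}$$

For $x\in[\delta,R_0]$, Lemma 2(a,d) shows that $\mathbb E[wy]\to-h(x)$ uniformly as $D\to\infty$, where
$$h(x)=\int_0^\infty y\,\omega(y)\,[f(x-y)-f(x+y)]\,dy.$$
The function $h$ is continuous, and it is positive because $f$ is strictly decreasing in $|v|$. As $\mathbb Ew\le C$, there are $b>0$ and $D_*$ such that
$$\mathbb E[w(b+y)]\le-c/x\qquad(\delta\le x\le R_0,\ D\ge D_*).\tag{9}$$

For $t>0$, set
$$\varphi(\delta+t)=t^2+A'\chi(t),\qquad\chi(t)=t^{3/2}e^{-A/t},\qquad A=2R_0^2/b.$$
Then $\chi/\chi'\le\min(2t/3,\,t^2/A)$, so $\varphi/\varphi'\le2t/3$ for all $t>0$. For $A'$ large we also have $\varphi/\varphi'\le b$ when $b\le t\le R_0$, and hence whenever $0<t\le R_0$. This $\varphi$ has the stated shape.

Take $U_*\ge D_*\varphi(R_0)$. Then $U\ge U_*$ forces $x\ge R_0$ or $D\ge D_*$, and (8) and (9) give
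$$\mathbb E[w\varphi+w\varphi'y]=\varphi'\,\mathbb E[w(\varphi/\varphi'+y)]\le-c\gamma.$$
Since $\varphi\le\gamma x^2$, we have $1/D\le\gamma x^2/U$. By Lemma 2(a) and (5), the remainder in (7) has expectation at most $C/(Dx^2)\le C\gamma/U$. Enlarging $U_*$ gives the first claim.

For the second claim, (7) and Lemma 2(a) give
$$\|U'-U\|_{j,y}\le C\big(\gamma x^2\langle y\rangle^{-2}+\gamma x\langle y\rangle^{-1}+D^{-1}\langle y\rangle^{-2}\big)\le C\gamma\big(1+x^2\langle y\rangle^{-2}\big).\qquad\square$$

**Lemma 4 (Stability).** *For every $\delta>0$ there is $c>0$ such that every track satisfies, for all $j,n\ge1$,*
$$\mathbb P\big(|x_n|>\delta\ \text{ or }\ D_n<cn\big)\le C_jn^{-j}.$$

*Proof.* We may assume $\delta\le1$ and prove the claim with $2\delta$. Fix an integer $j\ge2$. If $U\ge U_*$, then $x^2\le CU$. Lemma 3, (6) and the binomial theorem give
$$\mathbb E[U'^j]-U^j\le-c\gamma U^{j-1}+C\gamma\sum_{i=2}^jU^{j-i}x^{2i-1-\alpha}\le\gamma U^{j-1}\big(-c+CU^{-(\alpha-1)/2}\big).$$
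This is negative once $U$ exceeds a constant. Below that constant, $\varphi(x)$ and $\varphi'(x)$ are bounded, so $\mathbb E[U'^j]\le C$ by (7) and Lemma 2(a). Hence $\mathbb EU_n^j\le C(n+1)$.

So far we have used only parts (a)–(d) of Lemma 2, which hold for any $\theta^{(0)}$. The same bound therefore holds with $-x$ in place of $x$. By Markov's inequality, outside an event whose probability decays faster than every power of $n$,
$$D_i(|x_i|-\delta)_+^2\le n^{1/4}\qquad\text{for all }i\le n.\tag{10}$$
In particular $|x_i|\le2n^{1/8}$.

By Lemma 2(b), an update from a state with $|x|\le L$, where $L\ge1$, has $w\ge cL^{-2}$ with conditional probability at least $c$. Azuma's inequality then gives $D_{\lceil n/2\rceil}\ge cn^{3/4}$, outside a further event of probability $e^{-cn}$. For large $n$, (10) now implies $|x_i|\le2\delta$ for $n/2\le i\le n$. A second application of Azuma's inequality gives $D_n\ge cn$. $\square$

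### The Probability of a Large Underestimate

We use the following consequence of optional stopping. Let $\tau\le N$ be a stopping time and $M_n\ge0$. If $\mathbb E[M_{n+1}\mid\mathcal F_n]\le M_n+B$ for $\tau\le n<N$, with $B\ge0$ known at time $\tau$, then
$$\mathbb P\Big(\max_{\tau\le n\le N}M_n\ge L\ \Big|\ \mathcal F_\tau\Big)\le\frac{M_\tau+NB}{L}.\tag{11}$$
The next two lemmas account for the two terms of (1).

**Lemma 5 (Cost of displacement).** *For each $\rho\in(0,1)$ there is $R_1>0$ such that, for every track, every $N\ge1$, every stopping time $\tau\le N$ and every $a>0$,*
$$\mathbb P\Big(\max_{\tau\le n\le N}x_n\ge\max(x_\tau,R_1)+a\ \Big|\ \mathcal F_\tau\Big)\le CNe^{-\rho D_\tau a^2/2}.$$

*Proof.* For $g>0$ let $M=\exp\big(gx+g^2/(2\rho D)\big)$ and $b=g/D$. By (2), $M'=Me^I$ with
$$I=u\Big(by-\frac{b^2}{2\rho}\Big).$$
If $y\le0$, then $I\le0$. If $y>0$, then $I\le\min(bwy,\ \rho uy^2/2)$, so
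$$(e^I-1)_+\le\min(1,bwy)\,e^{\rho uy^2/2}.$$
Hölder's inequality and Lemma 2(a,e) give $\mathbb E_y(e^I-1)_+\le C\min(1,b/\langle y\rangle)$. In particular, $\mathbb Ee^I\le C$ in every state.

Now let $x\ge2$. The event $y>0$ is the event $\xi>x$, which has probability at most $Cx^{-\alpha}$. By Cauchy–Schwarz,
$$\int_x^\infty f(\xi)\langle\xi-x\rangle^{-1}d\xi\le Cx^{-1/2-\alpha}.$$
Therefore $\mathbb E(e^I-1)_+\le Cx^{-1/2}\min(1,b/x)$.

On the other hand, by Lemma 2(b), with probability at least $c$ we have both $|\xi|\le1$ and $u\ge cx^{-2}$. On that event $I\le-cb/x$. Hence $\mathbb E(1-e^I)_+\ge c\min(1,b/x)$.

It follows that $\mathbb Ee^I\le1$ when $x\ge R_1$, for some $R_1$ independent of $g$ and $D$. We may thus apply (11) with
$$B=C\exp\Big(gR_1+\frac{g^2}{2\rho D_\tau}\Big),\qquad g=\rho aD_\tau.$$
Since $M_n\ge e^{gx_n}$, the claim follows. $\square$

**Lemma 6 (Cost of precision).** *Fix $\rho\in(0,1)$. Let $z$ be large, $a\ge\sqrt z$, and $\eta=\rho s(z)/a^2$. From every state of a track with $x\le a$,*
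$$\mathbb E\big[e^{\eta U'}\mathbf 1\{w\le D\}\big]\le e^{\eta U}+C.$$

*Proof.* Write $s=s(z)$, and note that $\eta\le s/z\to0$. If $y\le0$, then $x'\le x$, so $U'-U\le w\varphi(x)$. Combining this with (7), for all $y$,
$$U'-U\le w\varphi(x)+w\varphi'(x)y_++Cwy_+^2.\tag{12}$$
On $\{w\le D\}$ we have $w\le2u$.

If $U<U_*$, then $\varphi(x)$ and $\varphi'(x)$ are bounded. On $\{w\le D\}$, the right side of (12) is then at most $C(w+uy_+^2)$. By Lemma 2(a,e), the expectation in the statement is at most $C$.

Suppose $U\ge U_*$, and fix $\rho'\in(\rho,1)$. We have $\varphi(x)\le\varphi(a)\sim a^2$ and $\varphi'(x)\le Ca$. Using $ay_+\le\varepsilon a^2+y_+^2/(4\varepsilon)$ with $\varepsilon$ small, we obtain on $\{w\le D\}$
$$I:=\eta(U'-U)\le L:=\rho'sw+C\eta uy_+^2.$$
Choose $k>1$ with $k^2\rho'<1$. Hölder's inequality, Lemma 2(a,e) and (3) give
$$\|e^L\|_{k,y}\le Cz^{(\alpha-1)/2-c}.$$

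We claim that
$$e^I\mathbf 1\{w\le D\}\le1+I+\tfrac12I^2e^L.$$
On $\{w\le D\}$ this is Taylor's formula. Off that event, the right side is at least $1+I+I^2/2>0$, because $L\ge0$.

Take expectations, using Hölder's inequality given $y$, and then Lemma 3 and (6). This gives
$$\mathbb E\big[e^I\mathbf 1\{w\le D\}\big]\le1-c\eta\gamma+C\eta^2\gamma\,x^{3-\alpha}z^{(\alpha-1)/2-c}.$$
Finally, $\eta x^{3-\alpha}\le sa^{1-\alpha}\le sz^{-(\alpha-1)/2}$, and $sz^{-c}\to0$. The right side is therefore at most 1 for large $z$. $\square$

**Lemma 7.** *For every track, $Y=\sup_n\sqrt{U_n}$ satisfies $\mathbb P(Y\ge z)\le e^{-(1-o(1))\Psi(z)}$.*

*Proof.* Write $\Psi=\Psi(z)$, so that $\Psi=z^{1+o(1)}$ and $z=o(\Psi)$. Fix $\varepsilon\in(0,1/4)$ and $\kappa\in(1/p,1)$, and set
$$\rho=1-\varepsilon,\qquad N=\lceil e^{\varepsilon\Psi}\rceil,\qquad d=z^\kappa.$$
Let $\tau=\min\{n:D_n\ge d\}\wedge N$ and $X=\max(R_1,x_0,\dots,x_\tau)$. Each of the following events has probability $O(e^{-\Psi})$.

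1. $U_n>0$ for some $n>N$. This follows from Lemma 4 with $j>1+1/\varepsilon$.
2. One of the first $N$ weights exceeds $d$. By Lemma 2(a) and Fact 1, this has probability at most $CNe^{-cd^p}$, and $\kappa p>1$.
3. $X>3\sqrt\Psi$. This follows from Lemma 5 at time 0.
4. $\tau<N$, and $x_n>X+\sqrt z$ for some $\tau\le n\le N$. By Lemma 5, this has probability at most $CNe^{-\rho dz/2}$.

Outside these events, $D_\tau\le2d$, so $U_n\le Cd\Psi\le\varepsilon z^2$ for $n\le\tau$. Hence $Y\ge z$ requires $U_n\ge z^2$ for some $\tau<n\le N$.

Fix a positive integer $i\le3\sqrt\Psi+1$, and consider the $\mathcal F_\tau$-measurable event
$$A_i=\{\tau<N,\ i-1<X\le i,\ U_\tau\le\varepsilon z^2\}.$$
Lemma 5 at time 0 gives $\mathbb P(A_i)\le CNe^{-\rho(i-C)_+^2/2}$.

Put $a=i+\sqrt z$ and $\eta=\rho s(z)/a^2$. For $n\ge\tau$ let $M_n=e^{\eta U_n}$, except that $M_n$ is set to zero forever after any update that has $w>d$ or starts from $x>a$. On $A_i$ we have $D_n\ge d$ for $n\ge\tau$, so Lemma 6 applies. By (11), given $A_i$, the process reaches $e^{\eta z^2}$ by time $N$ with probability at most
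$$\big(e^{\eta\varepsilon z^2}+CN\big)e^{-\eta z^2}\le CNe^{-\rho^2s(z)z^2/a^2}.$$

Uniformly in $i$, we have $a^2-(i-C)_+^2=O(\sqrt{z\Psi})=o(\Psi)$. By (1), the product of the two bounds is at most $CN^2e^{-\rho^2\Psi+o(\Psi)}$. Sum over $i$ and let $\varepsilon\downarrow0$. $\square$

### Regret Analysis: Upper Bounds in Theorems 1 and 3

Let $\delta=\min(1,\min_{k\ne1}\Delta_k/3)$, and let $U_n$ and $Y$ refer to arm 1. Call the $n$-th state of an arm *bad* if $|x_n|>\delta/2$ or $D_n<cn$, with $c$ from Lemma 4. In a round with $a_t\ne1$, either the winning draw exceeds $\mu_1-\delta$, or all draws are at most $\mu_1-\delta$.

*A suboptimal arm $k$ wins with a draw above $\mu_1-\delta$.* By Lemma 4, the expected number of pulls of $k$ from bad states is $O(1)$. From any other state with $n\ge Cz_T^2$, such a draw requires $\zeta_k\ge\delta\sqrt{cn}$. For $C$ large this has probability at most $1/T$. These rounds therefore contribute $O(z_T^2)$.

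*All draws are at most $\mu_1-\delta$.* In its $n$-th state, arm 1 draws above $\mu_1-\delta$ with probability
$$P_n=\bar F\big(\sqrt{D_n}(x_n-\delta)\big)\ge\bar F\big(\sqrt{U_n}\big).$$
As in [AG13], independence of the draws gives, in any round with arm 1 in that state,
$$\mathbb P\big(\max_k\theta_k\le\mu_1-\delta\mid\text{history}\big)\le\frac{1-P_n}{P_n}\,\mathbb P(a_t=1\mid\text{history}).$$
Arm 1 is pulled at most once from its $n$-th state. So for any $z\in(0,\infty]$, the expected number of these rounds is at most
$$T\,\mathbb P(Y\ge z)+\sum_{n\ge0}\mathbb E\Big[\frac{1-P_n}{P_n}\mathbf 1\{U_n<z^2\}\Big].$$
Unless the $n$-th state is bad, $1-P_n\le\bar F(\delta\sqrt{cn}/2)$. Hence $\sum_n\|1-P_n\|_2<\infty$ by Lemma 4. Cauchy–Schwarz now gives
$$\mathbb E[R(T)]\le C\Big(z_T^2+T\,\mathbb P(Y\ge z)+\big\|1/\bar F(Y\wedge z)\big\|_2\Big).\tag{13}$$

If $\beta>1$, take $z=(1-\varepsilon)z_T$. The last term of (13) is at most $T^{(1-\varepsilon)^\beta+o(1)}$, while $\Psi(z_T)=o(\log T)$. Lemma 7 therefore gives
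$$\mathbb E[R(T)]\le Te^{-(1-\varepsilon-o(1))\Psi(z_T)}$$
for every small $\varepsilon>0$.

If $\beta\le1$, take $z=\infty$. Then $1/\bar F(Y)\le Ce^{CY}$. This is square integrable by Lemma 7, because $\Psi(z)/z\to\infty$. Hence $\mathbb E[R(T)]=O(z_T^2)$. $\square$

### Regret Analysis: Lower Bounds in Theorems 1 and 3

Let $\beta>1$. Fix $\varepsilon\in(0,1/8)$, and put $z=(1+\varepsilon)z_T$ and $a=\sqrt{\Psi(z)}$. Then $T\bar F(z)\to0$ and $\log a\sim\frac12\log z$.

We assign a *target* event for $(y,w)$ to each of the first $n_*=J+MB$ updates of arm 1, with $J,M,B$ defined below. If an update starts from $|x|>2a$, its target is the sure event. Otherwise the targets are as follows.

**Stage 1: displacement.** Let $d_n=1+n\varepsilon$. By comparison with an integral, we can fix $J$ such that
$$S=\sum_{n=1}^J\frac\varepsilon{d_n^2}\in(1-2\varepsilon,1).$$
The target of update $n\le J$ is
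$$y\in[a/d_n,\ a/d_n+1],\qquad w\in[\varepsilon,\ \varepsilon+1/a].$$
By Fact 1 and Lemma 2(c), whatever the past and $\theta^{(0)}$, it has probability at least
$$q_n=\exp\big(-\varepsilon a^2/(2d_n^2)-Ca\big).$$
If all these targets are met, then by induction $D_n=d_n+O(1/a)$ and $x_n-x_{n-1}=\varepsilon a/d_n^2+O(1)$. For large $a$, this gives $x_J=Sa+O(1)\in[(1-2\varepsilon)a,\,a]$.

**Stage 2: precision.** Set
$$w_*=\frac{(\log a)^{1/p}}\alpha,\qquad B=\Big\lfloor\frac{a^2}{\log^2a}\Big\rfloor,\qquad M=\Big\lceil\frac{z^2}{(1-4\varepsilon)^2a^2w_*}\Big\rceil.$$
Then $M\to\infty$, and for large $a$ we have $M\le a^2$ and $n_*\le a^4$. Split the next $MB$ updates into $M$ blocks of length $B$. Each of these updates has the target
$$|y|\le1,\qquad w\in[w_*,2w_*].$$
By Fact 1 and Lemma 2(c), it has probability at least
$$q_n=q:=ca^{-1-\alpha}e^{-4w_*}G([w_*,2w_*])=a^{-2-\alpha/2+o(1)}.$$

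**Splitting.** The arms interact through $\theta^{(0)}$, so we need to condition on a rare event for arm 1 without disturbing the others. Before play starts, toss independent coins with head probabilities $q_1,\dots,q_{n_*}\le1/2$. At the $n$-th update of arm 1, let $P$ be the conditional law of $(y,w)$ given the past and $\theta^{(0)}$. On heads, sample from $P(\cdot\mid\text{target})$. On tails, sample from
$$\frac{P-q_nP(\cdot\mid\text{target})}{1-q_n}\le2P.$$
This leaves the law of the algorithm unchanged. Conditionally on all the coins, every other arm is still a track.

Let $E$ be the event that the first $J$ coins are heads and each block contains exactly one head. A given block has exactly one head with probability $Bq(1-q)^{B-1}=a^{-\alpha/2+o(1)}$. Since $\frac\alpha2(\log a)/w_*\sim s(z)$,
$$-\log\mathbb P(E)\le(1+o(1))\Big(\frac{a^2}2+\frac{s(z)z^2}{(1-4\varepsilon)^2a^2}\Big)\le(1+o(1))\frac{\Psi(z)}{(1-4\varepsilon)^2}.\tag{14}$$
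From now on we condition on a coin sequence in $E$. All estimates below are uniform over such sequences.

**Arm 1 reaches a large underestimate.** Follow Stage 2 until $x$ leaves $[a/2,2a]$. In block $j$ we have $D\ge1+(j-1)w_*\ge j$. The head update moves $x$ by at most $2w_*/j$. By Lemma 2(a) and (5), each tail update has $\mathbb E|x'-x|\le C/(aj)$. The expected total movement is therefore at most
$$(2w_*+CB/a)(1+\log M)=o(a).$$
By Markov's inequality, with probability $1-o(1)$ the total movement is at most $\varepsilon a$, so $x$ never leaves the interval. In that case $x_{n_*}\ge(1-3\varepsilon)a$ and $D_{n_*}\ge Mw_*$. Hence
$$\sqrt{D_{n_*}}\,(x_{n_*}-\varepsilon a)\ge z.\tag{15}$$

**The other arms behave normally.** With probability $1-o(1)$, the track of every arm $k\ne1$ satisfies
$$m_n\ge\mu_1-\varepsilon a/2\ \text{ for all }n,\qquad D_n\ge cn\ \text{ for all }n\ge\sqrt a.\tag{16}$$
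For $n\ge\sqrt a$ this follows from Lemma 4. Before that time, the expected total movement of $m_n$ is $O(\sqrt a)$ by Lemma 2(a), and Markov's inequality applies.

**Arm 1 is not pulled again.** Consider a round $t$ in which arm 1 has exactly $n_*$ previous pulls and the current states satisfy (15) and (16). Let $k$ be the most pulled of the other arms. Then $D_k\ge1$, and $D_k\ge ct$ if $t>4a^4$.

Arm 1 can win only if $\theta_1>\mu_1-\varepsilon a$ or $\theta_k\le\mu_1-\varepsilon a$. This has conditional probability at most $\bar F(z)+\bar F(\varepsilon a\sqrt{D_k}/2)$. Summing over $t\le T$ gives at most
$$T\bar F(z)+4a^4\bar F(\varepsilon a/2)+\sum_{t\ge1}\bar F(ca\sqrt t)=o(1).$$

Thus $\mathbb P(n_1(T)\le a^4)\ge(1-o(1))\mathbb P(E)$. Since $a^4=o(T)$, we obtain $\mathbb E[R(T)]\ge cT\,\mathbb P(E)$. Apply (14) and let $\varepsilon\downarrow0$. Together with the upper bounds, this proves Theorems 1 and 3. $\square$

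### Regret Analysis: Proof of Theorem 2

All statements below hold almost surely. By Lemma 4 and Borel–Cantelli, every track has $x_n\to0$ and $D_n\to\infty$. By Lemma 2(a,d), the conditional mean of the next weight tends to
$$\int f(v)\,\omega(v)\,dv=\mathbb E[1/\lambda]=\int_0^\infty e^{-(2s)^{\alpha/2}}ds=\tfrac12\Gamma(1+2/\alpha)=\bar w.$$
The weights have bounded conditional second moments, so the martingale strong law gives $D_n/n\to\bar w$.

We use Lévy's extension of the Borel–Cantelli lemma: if the conditional probabilities of a sequence of adapted events have infinite sum, then the number of occurrences is asymptotic to the partial sums.

All the $m_k$ stay bounded. If an arm were pulled finitely often, its state would eventually be constant and its conditional probability of winning would stay bounded below. This contradicts Lévy's lemma, so every arm is pulled infinitely often. Writing $m_k(t)$ and $D_k(t)$ for the states in round $t$, we get $m_k(t)\to\mu_k$ and $D_k(t)\sim\bar wn_k(t)\to\infty$. The conditional probability of pulling arm 1 then tends to 1, so $n_1(t)\sim t$.

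Fix $k\ne1$ and a small $\varepsilon>0$. Eventually all perturbations in round $t$ have absolute value at most $\sqrt{2(1+\varepsilon)\log t}$. In particular, the draws of arm 1 converge to $\mu_1$. A pull of arm $k$ in a late round $t$ therefore requires
$$D_k(t)(\Delta_k-\varepsilon)^2\le2(1+\varepsilon)\log t.$$
Letting $\varepsilon\downarrow0$ gives $\limsup n_k(T)/\log T\le2/(\bar w\Delta_k^2)$.

Conversely, in late rounds all other draws lie below $\mu_1+\varepsilon/2$ with conditional probability at least $1/2$. So arm $k$ is pulled with conditional probability at least $\frac12\bar F\big((\Delta_k+\varepsilon)\sqrt{D_k(t)}\big)$. By Lévy's lemma and the monotonicity of $D_k$, for large $T$,
$$n_k(T)\ge\frac T4\,\bar F\big((\Delta_k+\varepsilon)\sqrt{D_k(T)}\big).$$
Since $n_k(T)=O(\log T)$, this forces $D_k(T)(\Delta_k+\varepsilon)^2\ge(2-o(1))\log T$. Letting $\varepsilon\downarrow0$ gives the matching lower limit. $\square$

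## References

- [AG13] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- [BCL13] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 2013.
- [CM09] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B*, 2009.
- [DP19] A. Dubey and A. Pentland. Thompson sampling on symmetric $\alpha$-stable bandits. *IJCAI*, 2019. arXiv:1907.03821.
- [FG21] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.
- [FG22] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660.
- [GK99] S. Godsill and E. E. Kuruoglu. Bayesian inference for time series with heavy-tailed symmetric $\alpha$-stable noise processes. 1999.
- [Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
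- [HLMZ23] Z. Huang, H. Lam, A. Meisami and H. Zhang. Optimal regret is achievable with bounded approximate inference error: an enhanced Bayesian upper confidence bound framework. arXiv:2201.12955.
- [KLW94] A. Kong, J. S. Liu and W. H. Wong. Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.*, 1994.
- [KT19] B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. arXiv:1902.00610.
- [LR85] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- [LYLO20] K. Lee, H. Yang, S. Lim and S. Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. arXiv:2010.12866.
- [MPM+20] E. Mazumdar, A. Pacchiano, Y. Ma, P. L. Bartlett and M. I. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002.
- [Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
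- [PAD19] M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970.
- [RV14] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- [SKW22] Z. Shi, E. E. Kuruoglu and X. Wei. Thompson sampling on asymmetric $\alpha$-stable bandits. arXiv:2203.10214.
- [Tho33] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- [Zol86] V. M. Zolotarev. *One-dimensional Stable Distributions*. American Mathematical Society, 1986.
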